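\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Top}{\mathrm{Top}_k}
\newcommand{\Qtop}{Q_{\rm top}}
\newcommand{\Qrand}{Q_{\rm rand}}
\newcommand{\Qmark}{Q_{\rm Markov}}
\newcommand{\algname}[1]{{\sf #1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{\bf Greedy Compression Can Be Exponentially Worse Than Random,\\ and Error Feedback Closes the Gap}
\author{Claude}
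\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Top-$k$ compressor keeps the $k$ largest entries of a gradient in $\R^d$, and Rand-$k$ keeps $k$ random entries. Top-$k$ never has the larger distortion, and it usually wins in practice. When introducing \algname{EF21}, Richt\'arik, Sokolov and Fatkhullin pointed out that no separation was known between the worst-case complexities of first-order methods built on the two. We prove two separations for smooth convex functions, and both favor Rand-$k$. The first concerns all methods. To reach relative accuracy $e^{-\Lambda}$, for all sufficiently large $\Lambda$, any randomized method that receives Top-$k$ gradients needs $(\Lambda/(Cm))^m$ rounds, where $m=\lceil d/k\rceil$ and $C$ is an absolute constant. With Rand-$k$, a number of rounds linear in $\Lambda$ and polynomial in $d$ suffices. For $k=1$ the gap reaches $2^d$ against $O(d^3\log^2 d)$, even on strongly convex functions. The second separation concerns gradient descent. We show that with Top-$k$ and stepsize $\gamma\le 1/L$, its worst-case exponent of convergence is exactly $(2-\gamma L)/(6-\gamma L)$. Hence the classical Gauss--Southwell method has rate $T^{-1/5}$ in terms of the initial distance, and no constant stepsize improves on the exponent $1/3$, while Rand-$k$ gives $1/T$. Error feedback removes both gaps. In particular, the Markov compressor of \algname{EF21} can save exponentially many rounds, already on one node with exact gradients.
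\end{abstract}

\tableofcontents

\section{Introduction}

In distributed training, gradients are computed on worker nodes and used by a master, and moving them is often more expensive than computing them. A standard remedy is {\bf sparsification}: a node transmits only $k$ of the $d$ partial derivatives. The designer must then choose between {\bf greedy} and {\bf random} selection, and decide whether to add {\bf error feedback}, which makes each message depend on what was sent earlier. We would like complexity theory to tell these options apart.

We study this question for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x),\qquad f\in\cF(L,R),
\end{equation}
where $\cF(L,R)$ is the class of convex functions with $L$-Lipschitz gradient that have a minimizer $x^\star$ with $\norm{x^\star}\le R$. We write $f^\star=f(x^\star)$. Unmarked norms are Euclidean and logarithms are natural. A single node computes exact gradients of $f$. Our lower bounds therefore also hold for $n$ nodes that evaluate their gradients at a common iterate, since all nodes may hold the same function.

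Section~\ref{sec:background} reviews the question and lists our contributions. Section~\ref{sec:results} states the separations, and Section~\ref{sec:ef} explains how error feedback removes them. Section~\ref{sec:limits} discusses limitations. The proofs of the theorems are in the appendix.

\section{Background and Motivation}\label{sec:background}

\subsection{Two sparsifiers with one guarantee}

Top-$k$ keeps the $k$ entries of largest absolute value, with ties broken by index, and sets the others to zero. Rand-$k$ keeps a uniformly random set of $k$ entries. It becomes unbiased after multiplication by $d/k$, which the master can perform. Both compressors satisfy
\begin{equation}\label{eq:contractive}
\E\norm{\cC(v)-v}^2\le(1-\alpha)\norm{v}^2,\qquad \alpha=k/d.
\end{equation}
Rand-$k$ always attains equality. For $k<d$, Top-$k$ attains it only when all entries of $v$ have the same magnitude.

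\subsection{Greedy versus random: what is known, and what is missing}

An analysis that uses only \eqref{eq:contractive} treats the two compressors alike. Advantages for greedy selection have been proved under statistical models of the gradients \citep{beznosikov}, and in terms of strong convexity in the $\ell_1$ norm \citep{nutini}. The authors of \algname{EF21} \citep[Section~2.1]{ef21} found statistical models unsatisfactory, because the compressor influences the gradients it will later see. They noted that a worst-case separation was missing, even on one node.

Lower bounds for compressed optimization do not supply one. Those in \citep{huang,tyurin} use random sparsifiers as the hard compressors. The recent bound of \citep{vasin} rules out the accelerated rate under an adversarial relative error, but that error need not be one that Top-$k$ makes. For convex functions, the usual $O(1/T)$ guarantee for greedy coordinate descent involves the radius of the initial sublevel set \citep{nesterov}, which cannot be bounded in terms of $R$. See Table~\ref{tab:known}.

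\begin{quote}\em
Do first-order methods have different worst-case complexities with Top-$k$ and with Rand-$k$? If so, which compressor is better, and by how much?
\end{quote}

A related question concerns error feedback (\algname{EF}) \citep{seide}. It prevents the divergence of compressed gradient descent on heterogeneous nodes \citep{beznosikov,ef21}. On one node with a smooth objective and exact gradients, there is no divergence to prevent. In fact, tight Lyapunov analyses for strongly convex functions give compressed gradient descent a better rate than both \algname{EF} and \algname{EF21} \citep{berg}.

\begin{quote}\em
Can error feedback achieve something in this setting that no method can achieve from plain Top-$k$ gradients?
\end{quote}

\begin{table}[t]
\centering\footnotesize
\caption{Earlier results relevant to the comparison of Top-$k$ and Rand-$k$.}\label{tab:known}
\begin{tabular}{lll}
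\toprule
\bf Work & \bf Result & \bf Why it does not settle the comparison\\
\midrule
\citep{beznosikov} & Top-$k$ retains more energy & assumes a distribution of gradients\\
\citep{nutini} & faster rate for greedy selection & uses a different strong convexity constant\\
\citep{nesterov} & $O(1/T)$ for greedy selection & depends on the sublevel set\\
\citep{huang,tyurin} & lower bounds with compression & hard compressor is a random sparsifier\\
\citep{vasin} & lower bound with relative errors & errors are adversarial\\
\citep{berg} & tight rates for three methods & uses only \eqref{eq:contractive}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Summary of contributions}

We answer both questions. The results are collected in Table~\ref{tab:ours}.

\begin{itemize}
\item[] {\bf A. An exponential separation for all methods.} For every fixed $k<d$, any method that receives Top-$k$ gradients needs $\Omega(\log^{\lceil d/k\rceil}(1/\eps))$ rounds, whereas $O(\log(1/\eps))$ rounds suffice with Rand-$k$. When $d$ grows, the gap becomes exponential. The master may use randomness and unlimited computation, and may query arbitrary points.

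\item[] {\bf B. The exact exponent of gradient descent with Top-$k$.} For every stepsize $\gamma\le1/L$ we prove upper and lower bounds with exponent $(2-\gamma L)/(6-\gamma L)$. They match up to logarithmic factors once $d/k$ is polylogarithmic in the number of steps.

\item[] {\bf C. A need for error feedback on one node.} With error feedback, Top-$k$ achieves the guarantees of Rand-$k$ in both settings. These upper bounds follow from known results. Our lower bounds show what is lost without error feedback.
\end{itemize}

\begin{table}[t]
\centering\footnotesize
\caption{Rounds needed for accuracy $\eps$ on $\cF(L,R)$. Here $m=\lceil d/k\rceil$ and $\Lambda=\log(LR^2/\eps)$. The first row is new; its ranges of validity are given in Theorems~\ref{thm:all}--\ref{thm:lower}. In the last column, the first two rows use $\gamma=1/L$.}\label{tab:ours}
\begin{tabular}{lll}
\toprule
\bf Messages & \bf Best possible method & \bf Gradient descent\\
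\midrule
Top-$k$ & at least $(\Lambda/(Cm))^m$ & $\widetilde\Theta\big(m\,(LR^2/\eps)^5\big)$\\
Rand-$k$ & $O(md\Lambda\log d)$ & $O(m\,LR^2/\eps)$\\
Top-$k$ with error feedback & $O(md\Lambda)$ & $O(m\,LR^2/\eps)$ \citep{stich}\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}\label{sec:results}

\subsection{The model}

A \emph{method} knows $d,k,L,R$ and $\eps$. In round $t$ it chooses a point $x^t\in\R^d$ as a measurable function of the earlier messages and its own randomness. It then receives $k$ indices and the corresponding real values. After $T$ rounds it outputs a point $\hat x$. We compare three kinds of messages:
\begin{itemize}
\item[i)] Top-$k$ applied to $\nabla f(x^t)$;
\item[ii)] Rand-$k$ applied to $\nabla f(x^t)$, independently in each round;
\item[iii)] the messages of the Markov compressor of \citep{ef21} built from Top-$k$, that is,
\begin{equation}\label{eq:markov}
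c^t=\Top(\nabla f(x^t)-g^{t-1}),\qquad g^t=g^{t-1}+c^t,\qquad g^0=0.
\end{equation}
\end{itemize}
For each kind, consider the least $T$ for which some method guarantees $f(\hat x)-f^\star\le\eps$ with probability at least $1/2$ on every $f\in\cF(L,R)$. We denote these numbers by $\Qtop(\eps)$, $\Qrand(\eps)$ and $\Qmark(\eps)$.

\subsection{How to hide a gradient from Top-$k$}

We describe the hard instance informally for $k=1$.

\paragraph{One mask.} Smooth the function $|x_1-a_1|+4|x_2-a_2|$ slightly. Top-$1$ reports the second coordinate unless $x_2$ is very close to $a_2$. The method must therefore locate $a_2$ by bisection before it learns anything about $a_1$. It has to do this only once, so the two costs add up.

\paragraph{A moving mask.} Now let $a_2$ be a rapidly varying random function of $x_1$. Each step of the search for $a_1$ then needs a new search for $a_2$, and the costs multiply. Nested searches also underlie the $\Omega(\log^2 N)$ lower bound for Tarski fixed points on an $N\times N$ grid \citep{etessami}. Our function, however, is no longer convex.

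\paragraph{A moving mask that preserves convexity.} Top-$k$ compares \emph{slopes}, while the damage to convexity depends on the \emph{height} of the mask. By shrinking the scale of $x_2$, we can make the mask steep and low at once. A quadratic term in $x_1$ then restores convexity. We repeat this over $\lceil d/k\rceil$ levels. The main work is to show that the costs still multiply when the method sees exact real numbers and may follow a mask continuously as it moves.

\subsection{Theory for arbitrary methods}

\begin{theorem}\label{thm:all}
There is an absolute constant $C$ with the following property. Let $1\le k<d$, let $m$ be an integer with $2\le m\le\lceil d/k\rceil$, and suppose that
\[
\Lambda:=\log\frac{LR^2}{\eps}\ge C\,(m\log m+\log k).
\]
Then
\[
\Qtop(\eps)\ge\left(\frac{\Lambda}{Cm}\right)^m .
\]
If $k=1$ and $m=d$, the hard functions are $\mu$-strongly convex with $L/\mu\le e^{\Lambda/2}$.
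\end{theorem}

The bounds to compare with are consequences of the cutting-plane method. We prove them in Section~\ref{sec:ef}.

\begin{proposition}\label{prop:upper}
If $1\le k<d$ and $\Lambda\ge1$, then
\[
\Qrand(\eps)=O\!\left(\frac{d^2}{k}\,\Lambda\log d\right),\qquad
\Qmark(\eps)=O\!\left(\frac{d^2}{k}\,\Lambda\right).
\]
\end{proposition}

\begin{corollary}\label{cor:sep}
The following separations hold.
\begin{itemize}
\item[i)] For fixed $k<d$ and $\eps\to0$, we have $\Qtop=\Omega(\Lambda^{\lceil d/k\rceil})$, while $\Qrand$ and $\Qmark$ are $O(\Lambda)$.
\item[ii)] For $k=1$ and $\Lambda=3Cd\log d$, we have $\Qtop\ge2^d$, while $\Qrand$ and $\Qmark$ are $O(d^3\log^2d)$.
\item[iii)] For $k=1$ and $\Lambda=\log^2d$, we have $\Qtop\ge d^{\,\Omega(\log d/\log\log d)}$, while $\Qrand$ and $\Qmark$ are $O(d^2\log^3d)$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $m=\lceil d/k\rceil$ in i) and ii), and $m=\lfloor\Lambda/(C\log\Lambda)\rfloor$ in iii).
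\end{proof}

Part i) includes the case $k=d-1$. Discarding just the smallest entry of each gradient already rules out a linear rate on $\cF(L,R)$, even one that depends on $d$.

\subsection{Theory for compressed gradient descent}

Theorem~\ref{thm:all} concerns high accuracy. A separation also appears at moderate accuracy for compressed gradient descent (\algname{CGD}),
\begin{equation}\label{eq:cgd}
x^0=0,\qquad x^{t+1}=x^t-\gamma\,\cC(\nabla f(x^t)).
\end{equation}
With Top-$1$, this is coordinate descent with the Gauss--Southwell rule. For $0<\gamma\le1/L$ define
\begin{equation}\label{eq:p}
h=\gamma L,\qquad p=\frac{2-h}{6-h},\qquad N=1+\alpha hT .
\end{equation}
With Rand-$k$, the standard analysis of randomized coordinate descent \citep{nesterov,luxiao}, recalled in Appendix~\ref{app:upper}, gives
\begin{equation}\label{eq:rand}
\E[f(x^T)]-f^\star\le\frac{LR^2}{\alpha hT}.
\end{equation}
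With Top-$k$, the exponent is $p$ instead of $1$.

\begin{theorem}\label{thm:upper}
Let $0<\gamma\le1/L$ and $f\in\cF(L,R)$. Then \algname{CGD} with Top-$k$ satisfies
\[
f(x^T)-f^\star\le\tfrac12LR^2N^{-p}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C'>0$ with the following property. Let $0<\gamma\le1/L$, $0<\eta\le1/10$ and $d/k\ge C'\eta^{-2}\log(3N)$. Then there is $f\in\cF(L,R)$ on which \algname{CGD} with Top-$k$ satisfies
\[
f(x^T)-f^\star\ge c\,\eta^4LR^2N^{-p-\eta}.
\]
This holds for every tie-breaking rule.
\end{theorem}

Taking $\eta=1/(10\log(3N))$ shows that Theorem~\ref{thm:upper} is sharp up to a factor $O(\log^4(3N))$ whenever $d/k\ge100\,C'\log^3(3N)$. The usual stepsize $\gamma=1/L$ gives $p=1/5$.

Tuning the stepsize does not recover \eqref{eq:rand}. We have $p<1/3$ for every $h\in(0,1]$. For $1/L<\gamma\le2/L$, Theorem~\ref{thm:lower} applies with $L$ replaced by $1/\gamma\ge L/2$. For $\gamma>2/L$, the method diverges on $\frac L2\norm{x-Re_1}^2$. Conversely, $p\ge\frac13-\frac{2h}{15}$, so the choice $h=1/\log(3+\alpha T)$ attains the rate $(\alpha T)^{-1/3}$ up to a logarithm.

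The proof of Theorem~\ref{thm:upper} adapts an argument used for the pure greedy algorithm \citep{devore} and for AdaBoost \citep{mukherjee}, where the exponent $1/5$ appears in an upper bound. The main contribution here is Theorem~\ref{thm:lower}. The closest sharp result we know is for matching pursuit \citep{klusowski}, which concerns a quadratic objective and has a different exponent.

In our hard instance, every greedy step decreases $f$ but moves the iterate away from $x^\star$. The coordinates used long ago ought to be reset. They never are, because their partial derivatives stay just below the largest one. Thus gradients whose entries are mostly of equal magnitude, which are the bad inputs for Top-$k$, can occur in every iteration.

\section{Relationship with Error Feedback}\label{sec:ef}

Rand-$k$ and the Markov compressor share a property that Top-$k$ lacks: repeating a query yields new information. This is all that Proposition~\ref{prop:upper} needs.

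\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Run the center of gravity method on the ball of radius $R$, on which $0\le f-f^\star\le2LR^2$. Its cuts use only gradients. After $s$ cuts, some queried point has $f-f^\star\le4LR^2(1-1/e)^{s/d}$ \citep[Theorem~2.1]{bubeck}. Output the queried point $\hat x$ with the smallest gradient norm. Since $\norm{\nabla f}^2\le2L(f-f^\star)$ and $f(\hat x)-f^\star\le2R\norm{\nabla f(\hat x)}$, it suffices to take $s=O(d\Lambda)$.

To obtain a full gradient, keep the query point $x$ fixed. Each round of \eqref{eq:markov} sets $k$ nonzero entries of $\nabla f(x)-g^{t-1}$ to zero, or all of them if fewer remain. Hence $g^t=\nabla f(x)$ after $\lceil d/k\rceil$ rounds. With Rand-$k$, all entries are seen after $O(\frac dk\log d)$ rounds in expectation. Markov's inequality converts the expected total into a fixed budget.
\end{proof}

The messages \eqref{eq:markov} have the same size as plain Top-$k$ messages and use the same selection rule. By Corollary~\ref{cor:sep}, subtracting the previous estimate before compressing can save exponentially many rounds. No processing at the master can replace this step, whether by momentum, adaptive stepsizes or quasi-Newton updates.

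The gap for gradient descent closes too. On one node, classical \algname{EF} with any compressor satisfying \eqref{eq:contractive} has rate $O(LR^2/(\alpha T))$ on $\cF(L,R)$ \citep{stich}. By Theorem~\ref{thm:lower}, it is polynomially faster in the worst case than \algname{CGD} with Top-$k$. The ranking found in \citep{berg} for strongly convex functions is therefore reversed for convex ones.

\section{Limitations and Open Problems}\label{sec:limits}

Our results concern the worst case and do not contradict the good behavior of Top-$k$ on typical data. Theorem~\ref{thm:all} assumes that function values are not transmitted, since finite differences would otherwise recover the gradient. Its superpolynomial gaps require superpolynomially small $\eps$. This is unavoidable, because Theorem~\ref{thm:upper} gives $\Qtop(\eps)\le\lceil\frac dk(LR^2/\eps)^5\rceil$.

We do not know whether the exponent $\lceil d/k\rceil$ in Corollary~\ref{cor:sep} is attained by some method. We also leave open the best rate of \eqref{eq:cgd} with varying stepsizes.

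\appendix
\part*{Appendix}

\section{The Hard Instance and Four Lemmas for Theorem~\ref{thm:all}}

Fix integers $2\le m\le\lceil d/k\rceil$ and $r\ge2$, and set
\begin{equation}\label{eq:params}
w=\frac{2^{-r}}{4r},\qquad K=12r,\qquad H=\frac{5m^2(K+1)}{w}.
\end{equation}
We first build a random function of $y\in\R^m$ and then embed it in $\R^d$. We call the index $j$ of the variable $y_j$ its \emph{level}.

\subsection{Random targets}

Let $\sigma$ be the projection of $\R$ onto $[0,1]$. For $1\le j\le m+1$ define
\[
z_j(y)=\big(H^{j-i}\sigma(y_i)\big)_{i<j}\in\R^{j-1},\qquad
D_j(y,y')=\norm{z_j(y)-z_j(y')}_\infty,
\]
with $D_1\equiv0$. These pseudometrics satisfy $D_j\le D_{j+1}/H$.

For $2\le j\le m$, the \emph{cubes of level $j$} are the sets
\[
c+\tfrac sm(1,\dots,1)+[0,1)^{j-1},\qquad c\in\Z^{j-1},\quad s\in\{0,\dots,m-1\}.
\]
Such diagonally shifted grids are a standard device; see \citep{chan}. For a cube $Q$ let
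\[
\chi_Q(z)=\min\{1,\;2m\dist_\infty(z,\R^{j-1}\setminus Q)\}.
\]
Each coordinate of $z$ is at distance less than $\frac1{2m}$ from $\Z+\frac sm$ for at most one $s$, and there are fewer than $m$ coordinates. Hence some cube has $\chi_Q(z)=1$. We call the one with the smallest $s$ the \emph{home} of $z$. Level $1$ has a single cube, the one-point space $\R^0$, with $\chi_Q\equiv1$.

Give every cube of every level an independent \emph{secret} $\xi_Q$, uniform on $[0,1]$. Define
\[
\Theta_j(y)=2\dist\Big(\sum_{Q\text{ of level }j}\chi_Q(z_j(y))\,\xi_Q,\;\Z\Big)\in[0,1].
\]
Let $\kappa$ be a smooth probability density supported in $[-1,1]$ with $\int|\kappa'|\le2$. Put $a_1=\Theta_1$, which is a constant, and for $j\ge2$ put
\[
a_j(y)=\int\Theta_j\Big(\big(y_i-H^{-(j+1-i)}\zeta_i\big)_{i<j}\Big)\prod_{i<j}\kappa(\zeta_i)\,d\zeta .
\]
The \emph{target} $a_j$ is smooth, takes values in $[0,1]$, and depends only on $y_1,\dots,y_{j-1}$.

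We say that a point $u$ \emph{touches} a cube $Q$ of level $j$ if $\dist_\infty(z_j(u),Q)\le1$. Two points that touch a common cube of level $j$ are within $D_j$-distance $3$.

\begin{lemma}\label{lem:targets}
For every $1\le j\le m$ the following hold.
\begin{itemize}
\item[i)] For fixed $u$, the value $\Theta_j(u)$ is uniform on $[0,1]$, conditionally on all secrets except that of the home of $z_j(u)$.
\item[ii)] For $i,l<j$ we have $|\partial_ia_j|\le H^{2(j-i)}$ and $|\partial_i\partial_la_j|\le H^{2(j-i)}H^{2(j-l)}$. Moreover, $\partial_ia_j(y)=0$ if $y_i\notin[-1,2]$.
\item[iii)] If $D_{j+1}(y,u)\le K$, then
\[
\big|(\sigma(y_j)-a_j(y))-(\sigma(u_j)-\Theta_j(u))\big|\le w,
\]
and $\Theta_j(u)$, $a_j(y)$ and $\nabla a_j(y)$ depend only on the secrets of the level-$j$ cubes touched by $u$.
\end{itemize}
\end{lemma}

\begin{proof}
The secret of the home enters the sum with coefficient $1$. The sum is therefore uniform modulo $1$, which gives i).

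For fixed $s$ the cubes are disjoint, so their contribution to the sum equals $\max_Q\chi_Q\xi_Q$. This is $2m$-Lipschitz in the $\ell_\infty$ norm. Summing over $s$, we get
\begin{equation}\label{eq:lip}
|\Theta_j(y)-\Theta_j(y')|\le4m^2D_j(y,y').
\end{equation}
Thus $|\partial_ia_j|\le4m^2H^{j-i}$. Placing the second derivative on the kernel gives $|\partial_i\partial_la_j|\le8m^2H^{j-i}H^{j+1-l}$. The bounds in ii) follow from $8m^2\le H$ and $j+1-i\le2(j-i)$. The last claim in ii) holds because $\sigma$ is constant on each side of $[0,1]$ and the smoothing radius is less than $1$.

For iii), note that $|\sigma(y_j)-\sigma(u_j)|\le K/H$. Also, $a_j(y)$ is an average of values $\Theta_j(y')$ with $D_j(y',u)\le(K+1)/H$. By \eqref{eq:lip}, the difference in iii) is at most $5m^2(K+1)/H=w$. Since $(K+1)/H<1$, only cubes touched by $u$ contribute to $a_j$ in a neighborhood of $y$.
\end{proof}

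\subsection{The convex function}

Fix a convex $C^2$ function $\rho:\R\to\R$ with $\rho'(t)=\sign t$ for $|t|\ge w$ and $\rho''\le2/w\le H$. Let
\[
E_j=H^{-6j},\qquad s_j(y)=y_j-a_j(y),\qquad
F(y)=\sum_{j=1}^mE_j\Big(\rho(s_j(y))+\frac{y_j^2}{16}\Big).
\]
Choose disjoint blocks $I_1,\dots,I_m\subseteq\{1,\dots,d\}$ with $|I_1|=1$ and $|I_j|=k$ for $j\ge2$. This is possible because $(m-1)k<d$. Finally, set
\[
f(x)=F(y(x)),\qquad y_j(x)=b_j\sum_{l\in I_j}x_l,\qquad b_j=(4H^6)^j .
\]
The entries of $\nabla f(x)$ outside the blocks vanish. Since $b_iE_i=4^i$, all entries in block $I_i$ equal
\begin{equation}\label{eq:partial}
G_i=4^i\Big(\rho'(s_i)+\frac{y_i}{8}-\sum_{l>i}H^{-6(l-i)}\rho'(s_l)\,\partial_ia_l\Big).
\end{equation}

\begin{lemma}\label{lem:convex}
For all values of the secrets, the following hold.
\begin{itemize}
\item[i)] If $|s_i|\ge w$, then $|G_i|\ge4^i/2$. If $y_i\in[-1,2]$, then $|G_i|<2\cdot4^i$. If $y_i\notin[-1,2]$, then $G_i=4^i(\sign y_i+y_i/8)$.
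\item[ii)] We have $f\in\cF(L_0,1)$ with $L_0=kb_m^2$. If $k=1$ and $m=d$, then $f$ is $1$-strongly convex.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:targets} ii), the sum in \eqref{eq:partial} has absolute value at most $1/(H^4-1)\le1/8$, and it vanishes when $y_i\notin[-1,2]$. Since $a_i\in[0,1]$, we also have $y_i\sign s_i\ge-1$. These facts give i).

For $v\in\R^m$ we have
\[
v^\top\nabla^2F\,v=\sum_jE_j\Big(\rho''(s_j)\big(v_j-\ip{\nabla a_j}{v}\big)^2-\rho'(s_j)\,v^\top\nabla^2a_j\,v+\frac{v_j^2}{8}\Big).
\]
Let $V=\sum_jE_jv_j^2$ and
\[
t_j=\sqrt{E_j}\sum_{i<j}H^{2(j-i)}|v_i|=\sum_{i<j}H^{-(j-i)}\sqrt{E_i}\,|v_i|.
\]
By Lemma~\ref{lem:targets} ii), both $E_j\ip{\nabla a_j}{v}^2$ and $E_j|v^\top\nabla^2a_j\,v|$ are at most $t_j^2$. Young's convolution inequality gives $\sum_jt_j^2\le V/(H-1)^2\le V/40$. Therefore
\[
V/10\;\le\; v^\top\nabla^2F\,v\;\le\;5HV\;\le\;\norm{v}^2 .
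\]
So $F$ is strongly convex and $1$-smooth. The linear map $x\mapsto y(x)$ has squared norm at most $L_0$, so $f$ is convex and $L_0$-smooth. If $k=1$ and $m=d$, its strong convexity constant is at least $\min_jE_jb_j^2/10\ge1$.

By i), the minimizer $y^\star$ of $F$ has $|s_j|<w$ for all $j$, and hence $|y_j^\star|\le2$. Place $y_j^\star/b_j$ in one coordinate of each block $I_j$, and zero elsewhere. This gives a minimizer of $f$ with norm at most $\sum_j2/b_j\le1$.
\end{proof}

\subsection{What a message reveals}

Fix a deterministic method. We count its output as query number $T+1$, and we identify each query $x$ with $y=y(x)$. For the analysis, we pass each query down the levels $m,m-1,\dots,0$. When a query $y$ arrives at level $j$, we apply the following rules.
\begin{enumerate}
\item If an earlier \emph{test} $u$ of level $j$ satisfies $D_{j+1}(y,u)\le K$, the earliest such test is the \emph{representative} of $y$ at this level. Otherwise $y$ becomes a new test of level $j$, and it is its own representative.
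\item If $j\ge1$, the \emph{outcome} of a test $u$ is a \emph{hit} when $|\sigma(u_j)-\Theta_j(u)|\le2w$. Otherwise the outcome is the sign of $\sigma(u_j)-\Theta_j(u)$.
\item If $j\ge1$ and the representative of $y$ is a hit, then $y$ moves to level $j-1$. Otherwise $y$ \emph{stops} at level $j$.
\end{enumerate}
When we speak of the cubes touched by a test, or of its home, we mean cubes of its own level.

Let $n_j$ be the number of tests of level $j$ in the whole run. Then $n_m\le T+1$. Since $D_1\equiv0$, the number $n_0$ equals $1$ if some query reaches level $0$, and equals $0$ otherwise.

\begin{lemma}\label{lem:reveal}
The message $\Top(\nabla f(x))$ is determined by $x$, the outcomes of its representatives, and the secrets of the cubes touched by those of its representatives that are hits. If the query stops at a level $j\ge1$, then $\norm{\nabla f(x)}\ge2$.
\end{lemma}

\begin{proof}
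Suppose the query stops at level $j$. By Lemma~\ref{lem:targets} iii), the listed data determine $s_l$ and $\nabla a_l$ at $y$ for all $l>j$. If $j=0$, they determine the whole gradient by \eqref{eq:partial}.

Let $j\ge1$, and suppose the outcome at level $j$ is positive. Then $\sigma(y_j)-a_j(y)>w$ by Lemma~\ref{lem:targets} iii). In particular $\sigma(y_j)>0$, so $y_j\ge\sigma(y_j)$ and $s_j>w$. In the same way, a negative outcome implies $s_j<-w$. Hence $\rho'(s_j)$ equals the outcome, and $|G_j|\ge4^j/2\ge2$.

Now \eqref{eq:partial} determines $G_i$ for all $i\ge j$. By Lemma~\ref{lem:convex} i), we also know $G_i$ for those $i<j$ with $y_i\notin[-1,2]$. Every remaining $i<j$ satisfies
\[
|G_i|<2\cdot4^i\le4^j/2\le|G_j|.
\]
If such an $i$ exists, then $j\ge2$, so block $I_j$ contains $k$ strictly larger entries. Thus the undetermined entries are not selected, and replacing them by zero leaves the message unchanged.
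\end{proof}

\subsection{Each level multiplies the cost}

\begin{lemma}\label{lem:multiply}
For $1\le j\le m$ we have $\E[n_{j-1}]\le\frac2r\,\E[n_j]$.
\end{lemma}

\begin{proof}
Unless stated otherwise, tests and cubes are of level $j$, and distances are measured with $D_j$. For a test $v$, let $Z(v)$ be the set of cubes touched by $v$ and by no earlier test. List the tests that touch a cube of $Z(v)$ in chronological order. Call $v$ \emph{lucky} if the first hit in this list is among its first $r$ members and has its home in $Z(v)$.

\medskip\noindent{\bf STEP 1: Lucky tests are rare.}
Fix an index $\ell$ and a nonempty set $Z$ of cubes. Let $A$ be the event that the $\ell$-th test $v$ exists and $Z(v)=Z$. On $A$, Lemmas~\ref{lem:targets} iii) and~\ref{lem:reveal} show that no secret in $Z$ is used before the outcome of $v$ is evaluated. Hence $A$ is determined by the secrets outside $Z$, including those of the other levels. Condition on any values of these for which $A$ holds. The secrets in $Z$ remain independent and uniform.

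As long as no test touching $Z$ has been a hit, Lemma~\ref{lem:reveal} shows that the run is determined by the signs returned by the tests touching $Z$. So each sign sequence of length less than $r$ determines at most one location for the next such test. This gives fewer than $2^r$ locations, none of which depends on the secrets in $Z$.

If $v$ is lucky, one of these locations $u$ has its home in $Z$ and satisfies $|\sigma(u_j)-\Theta_j(u)|\le2w$. By Lemma~\ref{lem:targets} i), this has probability at most $2^r\cdot4w=1/r$. Summing over $\ell$ and $Z$, we find that the expected number of lucky tests is at most $\E[n_j]/r$.

\medskip\noindent{\bf STEP 2: Passing a level takes work or luck.}
Let $y$ be a test of level $j-1$, and let $B(y)$ be the closed ball of radius $6r$ around it. We claim that $B(y)$ contains either $r$ tests or a lucky test.

The representative $u^1$ of $y$ at level $j$ is a hit, and its distance from $y$ is at most $K/H\le1$. Given $u^i$, let $u^{i+1}$ be an earlier hit within distance $6$ of $u^i$, if there is one. If this sequence reaches length $r$, then $B(y)$ contains $r$ tests.

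Otherwise the sequence ends at a hit $u$ within distance $1+6(r-2)$ of $y$, with no earlier hit within distance $6$ of $u$. Let $v$ be the first test that touched the home of $u$. Then this home lies in $Z(v)$, and $v$ is within distance $3$ of $u$. Every test touching $Z(v)$ is within distance $3$ of $v$. It is therefore within distance $6$ of $u$, and it lies in $B(y)$. It follows that $u$ is the first hit among these tests. So either there are more than $r$ of them, or $v$ is lucky. This proves the claim.

\medskip\noindent{\bf COMBINING THE TWO STEPS.}
Tests of level $j-1$ are at pairwise $D_j$-distance greater than $K=12r$, so the balls $B(y)$ are disjoint. By Step~2, $n_{j-1}$ is at most $n_j/r$ plus the number of lucky tests. Take expectations and use Step~1.
\end{proof}

\section{Proof of Theorem~\ref{thm:all}}

\begin{proof}
By Lemma~\ref{lem:multiply}, every deterministic method with $T$ rounds satisfies
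\[
\Pr(n_0=1)\le(T+1)(2/r)^m .
\]
The same bound holds for a randomized method, by conditioning on its randomness. If $n_0=0$, the output stops at a positive level. Lemma~\ref{lem:reveal} then gives
\[
f(\hat x)-f^\star\ge\frac{\norm{\nabla f(\hat x)}^2}{2L_0}\ge\frac{2}{L_0}.
\]

The function $\tilde f(x)=\frac{LR^2}{L_0}f(x/R)$ belongs to $\cF(L,R)$. Since Top-$k$ is positively homogeneous, a method for $\tilde f$ is equivalent to a method for $f$. On $\tilde f$, the error above becomes $2LR^2/L_0^2$, which exceeds $\eps$ whenever $2\log L_0\le\Lambda$. In that case, success with probability $1/2$ requires
\begin{equation}\label{eq:T}
T+1\ge\tfrac12(r/2)^m .
\end{equation}

It remains to choose $r$. By \eqref{eq:params}, there is an absolute constant $C_0$ such that
\[
2\log L_0=2\log k+4m\log(4H^6)\le C_0\,(mr+m\log m+\log k).
\]
Take $C=48C_0$ and $r=\lfloor\Lambda/(2C_0m)\rfloor$. The assumption on $\Lambda$ gives $2\log L_0\le\Lambda$ and $r\ge16$, and hence also $r\ge\Lambda/(4C_0m)$. Since $m\ge2$, inequality \eqref{eq:T} yields
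\[
T\ge(r/4)^m\ge\big(\Lambda/(Cm)\big)^m .
\]
For $k=1$ and $m=d$, Lemma~\ref{lem:convex} ii) bounds the condition number by $L_0\le e^{\Lambda/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Let $\theta=1-h/2$, so that $p=\theta/(2+\theta)$. Define
\[
\Delta_t=f(x^t)-f^\star,\qquad \tau_t=\norm{\Top(\nabla f(x^t))},\qquad
P_t=\frac{R}{\sqrt\alpha}+\gamma\sum_{s<t}\tau_s .
\]
Smoothness gives $\Delta_{t+1}\le\Delta_t-\theta\gamma\tau_t^2$. We may therefore assume that $\Delta_t>0$ for all $t\le T$.

We have $\norm{\nabla f(x^t)}\le\tau_t/\sqrt\alpha$. Also, $\ip{\nabla f(x^t)}{v}\le\tau_t\norm{v}$ for every $v$ with at most $k$ nonzero entries. Convexity now gives
\[
\Delta_t\le\ip{\nabla f(x^t)}{x^0-x^\star}+\sum_{s<t}\ip{\nabla f(x^t)}{x^{s+1}-x^s}\le\tau_tP_t .
\]
With $u=\gamma\tau_t/P_t$, it follows that $\Delta_{t+1}\le(1-\theta u)\Delta_t$ and $P_{t+1}=(1+u)P_t$. Since $(1-\theta u)(1+u)^\theta\le1$, the product $\Delta_tP_t^\theta$ is nonincreasing.

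Put $\varphi_t=2\Delta_t/(LR^2)$. Then $\varphi_0\le1$, so $P_t\le P_0\varphi_t^{-1/\theta}$. Using $\tau_t\ge\Delta_t/P_t$ once more, we obtain
\[
\varphi_{t+1}\le\varphi_t\Big(1-\frac{\theta\alpha h}{2}\,\varphi_t^{1/p}\Big).
\]
The inequality $(1-z)^{-1/p}\ge1+z/p$ for $0\le z<1$ gives
\[
\varphi_{t+1}^{-1/p}\ge\varphi_t^{-1/p}+\frac{\theta\alpha h}{2p}\ge\varphi_t^{-1/p}+\alpha h .
\]
Summing over $t$ yields $\varphi_T\le N^{-p}$.
\end{proof}

We also recall why \eqref{eq:rand} holds. With Rand-$k$ we have $\Delta_{t+1}\le\Delta_t-\frac\gamma2\norm{\cC(\nabla f(x^t))}^2$. Expanding the square shows that $V_t=\frac1{2\gamma}\norm{x^t-x^\star}^2+\Delta_t$ satisfies $\E V_{t+1}\le\E V_t-\alpha\E\Delta_t$. Since $\Delta_t$ is nonincreasing, $\alpha T\,\E\Delta_T\le V_0\le R^2/\gamma$.

\section{Proof of Theorem~\ref{thm:lower}}

We prescribe a trajectory and then fit a convex function to it, using the following result.

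\begin{lemma}[\citep{taylor}]\label{lem:interp}
Given finitely many triples $(x_i,g_i,f_i)$, there is an $L$-smooth convex function with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$ if and only if
\begin{equation}\label{eq:interp}
f_j-f_i-\ip{g_i}{x_j-x_i}\ge\frac1{2L}\norm{g_j-g_i}^2\qquad\text{for all }i,j.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to treat Top-$1$ in dimension $m=\lfloor d/k\rfloor$, with a unique largest entry at every step. To see this, let the rows of $U\in\R^{m\times d}$ be the normalized indicators of disjoint blocks of size $k$. Then Top-$k$ applied to the gradient of $f(Ux)$ selects a whole block, and $Ux^t$ follows the Top-$1$ iteration for $f$.

Replacing $f$ by $\gamma f$, we may assume that $\gamma=1$ and $L=h$. By translation and the scaling $f\mapsto s^2f(\cdot/s)$, we may use any starting point and bound the ratio of the final error to $h$ times the squared initial distance.

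Let $\theta=1-h/2$, and set
\[
\delta=\frac\eta{10},\quad b=(1-\delta)h,\quad n=\Big\lceil\frac1\delta\Big\rceil,\quad
q=p+\eta,\quad a=\frac{1+q}2,\quad t_0=\Big\lceil\frac{150m}{h\delta^4}\Big\rceil .
\]
Note that $\frac15\le q\le\frac12$. We index time by $t=t_0,\dots,t_0+T$, and put $\tau_t=t^{-a}$. When $t'<t$, a sum $\sum_{s=t}^{t'-1}$ means $-\sum_{s=t'}^{t-1}$.

\medskip\noindent{\bf STEP 1: The order of the coordinates.}
Form $n$ disjoint queues, each with $2+\lceil2\delta^{-1}\log(1+T/t_0)\rceil$ coordinates. We have $1+T/t_0\le1+hT/m\le2N$. So for $C'$ large enough, the queues contain at most $m/2$ coordinates in total. The other coordinates form the \emph{reservoir}.

Each queue has one \emph{current} coordinate, and the queues take turns cyclically. A turn that begins at time $t$ has two parts.
\begin{enumerate}
\item If the current coordinate was first used at a time at most $t/(1+\delta)$, it receives a \emph{closing step}. It becomes \emph{closed}, and the next coordinate in the queue becomes current.
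\item The current coordinate receives a \emph{regular step}.
\end{enumerate}
Each step takes one unit of time. Let $i_t$ be the coordinate used at time $t$. Within a queue, the times of first use grow by a factor of at least $1+\delta$, so no queue runs out. A coordinate used at time $s$ is closed by time $(1+\delta)s+2n+1\le(1+2\delta)s$, if the run lasts that long.

Define $v_t\in[0,1]^m$ as follows. It equals $1$ on the reservoir and on closed coordinates. It equals $0$ on coordinates still waiting in a queue. On the current coordinates it takes the values $0,\frac1n,\dots,\frac{n-1}n$, in the order in which their queues make their next regular steps. Then $v_t(i_t)=0$, and
\[
v_{t+1}=v_t+e_{i_t}-u_t .
\]
Here $u_t=0$ for a closing step, and $u_t$ is $\frac1n$ times the indicator of the current coordinates for a regular step.

Let $\beta_t=\frac12$ for a closing step and $\beta_t=\frac{n-1}{2n}$ for a regular step. A regular step only permutes the entries of $v_t$, so in both cases
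\[
\beta_t=\tfrac12\norm{v_{t+1}}^2-\tfrac12\norm{v_t}^2+\ip{v_t}{u_t}.
\]
Telescoping gives, for all $t$ and $t'$,
\begin{equation}\label{eq:S}
\begin{aligned}
S(t,t'):=\sum_{s=t}^{t'-1}\big(\beta_s-v_t(i_s)\big)
&=\tfrac12\norm{v_{t'}-v_t}^2+\sum_{s=t}^{t'-1}\ip{v_s-v_t}{u_s}\\
&\ge\tfrac12\norm{v_{t'}-v_t}^2 .
\end{aligned}
\end{equation}
To check the inequality, consider a regular step $s$. If $s\ge t$, each coordinate that is current at time $s$ is current or waiting at time $t$. Hence $\ip{v_t}{u_s}\le\frac{n-1}{2n}=\ip{v_s}{u_s}$. If $s<t$, each such coordinate is current or closed at time $t$, and the reverse inequality holds.

\medskip\noindent{\bf STEP 2: The data.}
For a coordinate $i$ that becomes closed at time $t_i$, put
\[
\lambda_t(i)=(2-b)\min\{1,\delta^{-1}\log(t/t_i)\}\qquad\text{for }t\ge t_i .
\]
Put $\lambda_t(i)=2-b$ on the reservoir, and $\lambda_t(i)=0$ in all other cases. Let $x_{t_0}$ spread the mass $t_0^{1-a}/(1-a)$ evenly over the reservoir. Define
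\begin{gather*}
x_{t+1}=x_t+\tau_te_{i_t},\qquad g_t=\tau_t(-\mathbf 1+bv_t+\lambda_t),\\
f_t=\sum_{s\ge t}\Big((1-b\beta_s)\tau_s^2-\frac{1-b}2\,\tau_s(\tau_s-\tau_{s+1})\Big),
\end{gather*}
where $\beta_s=\frac12$ after the last step. All entries of $g_t$ lie in $[-\tau_t,\tau_t]$, and $g_t(i_t)=-\tau_t$. We add the triple $(0,0,0)$, which will be the minimizer. We now show that \eqref{eq:interp} holds strictly, with $L=h$, for all pairs of distinct triples.

\medskip\noindent{\bf STEP 3: Two iterates.}
Fix $t\ne t'$. Let $t_-=\min\{t,t'\}$, $t_+=\max\{t,t'\}$ and $B=f_{t'}-f_t-\ip{g_t}{x_{t'}-x_t}$. We have $\lambda_t(i_s)=0$ for $s\ge t$, and $\lambda_t\ge0$. Hence
\[
B\ge\sum_{s=t}^{t'-1}\Big(b\tau_t\tau_s\big(\beta_s-v_t(i_s)\big)+(1-b\beta_s)\tau_s(\tau_t-\tau_s)+\frac{1-b}2\tau_s(\tau_s-\tau_{s+1})\Big).
\]
If $t'>t$, we sum the first terms by parts. The partial sums $S(t,s)$ are nonnegative and $\tau_s$ decreases, so these terms contribute at least $b\tau_{t'}^2S(t,t')$. If $t'<t$, we use instead that for $s<t$,
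\[
\tau_t\tau_s\big(v_t(i_s)-\beta_s\big)\ge\tau_t^2\big(v_t(i_s)-\beta_s\big)-\tfrac12\tau_s(\tau_s-\tau_t).
\]
This holds because $v_t(i_s)-\beta_s\ge-\frac12$. Since $1-b\beta_s\ge1-b/2$, both cases give
\begin{equation}\label{eq:B}
B\ge b\tau_{t_+}^2S(t,t')+(1-b)W,\qquad
W=\sum_{s=t_-}^{t_+-1}\tau_s\Big|\frac{\tau_s+\tau_{s+1}}2-\tau_t\Big| .
\end{equation}

Let $\ell=\min\{t_+-t_-,\,t_-\}$. For $t_-\le s<t_-+\ell$ we have $\tau_s\ge\tau_{t_-}/2$ and $\tau_s-\tau_{s+1}\ge\tau_{t_-}/(8t_-)$. Keeping only these terms of $W$, we get $W\ge\tau_{t_-}^2\ell^2/(32t_-)$. Together with \eqref{eq:S}, \eqref{eq:B} and $1-b\ge\delta$, this yields
\begin{equation}\label{eq:Blower}
B\ge\frac b2\tau_{t_+}^2\norm{v_{t'}-v_t}^2+\frac{\delta\,\tau_{t_-}^2\ell^2}{32\,t_-}.
\end{equation}

On the other hand, $g_{t_+}-g_{t_-}=b\tau_{t_+}(v_{t_+}-v_{t_-})+\zeta$, where
\[
\zeta=\tau_{t_+}(\lambda_{t_+}-\lambda_{t_-})-\Big(1-\frac{\tau_{t_+}}{\tau_{t_-}}\Big)g_{t_-}.
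\]
We have $\norm{\lambda_{t_+}-\lambda_{t_-}}_\infty\le2\ell/(\delta t_-)$ and $1-\tau_{t_+}/\tau_{t_-}\le\ell/t_-$. Thus $\norm{\zeta}_\infty\le3\tau_{t_-}\ell/(\delta t_-)$. Young's inequality, with weights $1/(1-\delta)$ and $1/\delta$, gives
\[
\frac{\norm{g_{t'}-g_t}^2}{2h}\le\frac b2\tau_{t_+}^2\norm{v_{t'}-v_t}^2+\frac{9m\,\tau_{t_-}^2\ell^2}{2h\delta^3t_-^2}.
\]
This is strictly smaller than the right-hand side of \eqref{eq:Blower}, because $t_-\ge t_0>144m/(h\delta^4)$.

\medskip\noindent{\bf STEP 4: An iterate and the minimizer.}
We must show that
\begin{equation}\label{eq:star}
f_t>\frac{\norm{g_t}^2}{2h}\qquad\text{and}\qquad\ip{g_t}{x_t}>f_t+\frac{\norm{g_t}^2}{2h}.
\end{equation}
First, $\norm{g_t}^2/(2h)\le mt^{-1-q}/(2h)\le\delta t^{-q}$. Next, the summand in the definition of $f_t$ lies between $\tau_s^2/3$ and $(\theta+\delta)\tau_s^2$. Comparing the sum with an integral, we get
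\begin{equation}\label{eq:f}
\tfrac12t^{-q}\le f_t\le(\theta+\delta)\Big(\frac1q+\frac1t\Big)t^{-q}\le\Big(\frac\theta q+6\delta\Big)t^{-q}.
\end{equation}
This proves the first inequality in \eqref{eq:star}.

The entries of $x_t$ are nonnegative, and their sum is at least $t^{1-a}/(1-a)$. A coordinate used at a time $s\le te^{-3\delta}$ is closed by time $te^{-\delta}$. On such a coordinate, and on the reservoir, $g_t$ equals $+\tau_t$. The steps taken after time $te^{-3\delta}$ contribute mass at most $4\delta t^{1-a}$. Hence
\[
\ip{g_t}{x_t}\ge\Big(\frac2{1-q}-8\delta\Big)t^{-q}.
\]
The function $z\mapsto\frac2{1-z}-\frac\theta z$ vanishes at $z=p$ and has derivative at least $2$ on $(0,1)$. Its value at $q=p+\eta$ is therefore at least $20\delta$. This exceeds $8\delta+6\delta+\delta$, which proves the second inequality in \eqref{eq:star}.

\medskip\noindent{\bf COMBINING THE STEPS.}
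We have verified finitely many strict inequalities. They remain valid if we multiply all entries of each $g_t$, except the entry $i_t$, by a number slightly smaller than $1$. Lemma~\ref{lem:interp} then provides an $h$-smooth convex function with minimizer $0$ and minimum value $0$. At $x_t$, its unique partial derivative of largest magnitude is $g_t(i_t)=-\tau_t$. So \algname{CGD} with Top-$1$, started at $x_{t_0}$, follows the prescribed trajectory.

The reservoir has at least $m/2$ coordinates, and $1-a\ge\frac14$. Thus $\norm{x_{t_0}}^2\le32\,t_0^{1-q}/m$. By \eqref{eq:f},
\[
\frac{f_{t_0+T}}{h\norm{x_{t_0}}^2}\ge\frac{m}{64ht_0}\Big(1+\frac T{t_0}\Big)^{-q}\ge\frac{\delta^4}{64\cdot151}\,(2N)^{-q}\ge c\,\eta^4N^{-p-\eta}.\qedhere
\]
\end{proof}

\end{document}
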